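\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Xm}{{\bf X}}
\newcommand{\Ym}{{\bf Y}}
\newcommand{\Zm}{{\bf Z}}
\newcommand{\Om}{{\bf O}}
\newcommand{\Tm}{{\bf T}}
\newcommand{\Fm}{{\bf F}}
\newcommand{\Dc}{{\cal D}}
\newcommand{\Ic}{{\cal I}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\Rc}{{\cal R}}
\newcommand{\Sc}{{\cal S}}
\newcommand{\Uc}{{\cal U}}
\newcommand{\Vc}{{\cal V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}^{\textrm{GIC-EE}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Secrecy Capacity Region of the MIMO Interference Channel with an External Eavesdropper: A Constant Gap Outside an Outage Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

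\begin{document}
\maketitle

\begin{abstract}
This paper considers the two-user Gaussian interference channel with an external eavesdropper, for arbitrary numbers of antennas and arbitrary fixed channel matrices known to all nodes. An explicit polygon, defined by log-determinants and three auxiliary rates, is shown to contain the secrecy capacity region of every such channel. Outside an outage set, the polygon is achievable to within a constant gap, with strong secrecy. Precisely, let the two direct-link matrices be multiplied by scalars in $[1,2]$. For all pairs of scalars outside a set of area at most $\delta$, the gap is at most $cD\log(D/\delta)$ bits per user, where $D$ is the total number of antennas at the legitimate nodes and $c$ is a universal constant. The outage set may depend on the matrices and the powers, but the gap does not. An example shows that a gap of order $D\log(1/\delta)$ is unavoidable for small $\delta$. The scheme is cooperative binning with a channel prefix that each transmitter derives by simulating its own receiver. As a consequence, the secure degrees of freedom region is obtained for every antenna configuration and almost all channel matrices.
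\end{abstract}

\section{Introduction}

We study two transmitter-receiver pairs that interfere with each other and must keep both messages secret from an external eavesdropper. For this model, Koyluoglu and El Gamal \cite{KE08,KE11} proposed the cooperative binning and channel prefixing scheme, and showed that interference can increase the secrecy rates. They evaluated the scheme with Gaussian signals and conjectured that a different prefix, or time-sharing, could enlarge the regions they computed. This leaves two questions: how much secrecy can the interference provide, and is their scheme able to collect it?

Without secrecy constraints, the capacity region is known to within a constant gap, both for single antennas \cite{ETW} and for multiple antennas (MIMO) \cite{TT,KV}. With an eavesdropper, much less is known. Structured signals outperform Gaussian ones \cite{HY}. For single antennas and almost all gains, the secure degrees of freedom (DoF) region is $\{2d_1+d_2\le1,\ d_1+2d_2\le1\}$ \cite{XU15,XU16}. Finer approximations have been obtained for scalar relatives of the model, namely the wiretap channel with a helper \cite{FW,CG} and the interference channel with confidential messages \cite{Chen}, under symmetry assumptions or in particular regimes. With multiple antennas, secure DoF results are available for the helper channel \cite{NY}, the multiple access channel \cite{MU}, and the interference channel with one secret and one public message \cite{LPCF}.

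In this work, we approximate the entire secrecy capacity region for all numbers of antennas. No assumption is made on the ranks or singular values of the six channel matrices. The outer bound holds for every channel. The matching inner bound holds after the two direct links are multiplied by scalars in $[1,2]$, for all pairs of scalars outside a set of arbitrarily small area. Its gap depends only on that area and on the number of legitimate antennas. Some such exception is necessary. Outside it, the scheme of \cite{KE08} is approximately optimal once the inputs and the prefix are chosen properly.

Both bounds pass through the same virtual broadcast channel. In it, a single encoder controls both transmitters and stays below the noise level of the eavesdropper, while each receiver sees interference from an independent copy of that encoder. The outer bound reduces any code to this channel by conditioning on the eavesdropper's output. For the inner bound, we show that two transmitters without common randomness can emulate this channel, at a bounded loss, if they use a constellation generated by a bounded number of vectors. The interference does not have to be aligned at the receivers, so the generators can be drawn at random.

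Several ingredients come from earlier work. Binning and prefixing are due to \cite{Wyner,CK}, and their cooperative use to \cite{TY,KE08}. Aligning structured signals at the eavesdropper is the idea of \cite{HY,XU15}, and constellations with several real generators appear in \cite{MGMK}. Placing a layer at the noise level of the unintended receiver follows \cite{ETW,KV}. Constant-gap statements with an outage set follow \cite{NMA}. The emulation step uses small doubling in the entropy sense of \cite{Tao}.

The paper proceeds as follows. Section II describes the model. Section III states and proves the main result. Section IV derives the secure DoF and shows that the outage set is needed. Section V concludes.

\section{System Model}

The Gaussian interference channel with an external eavesdropper (GIC-EE) is given by\footnote{Logarithms are to base $2$. Bold capitals $\Xm,\Ym,\dots$ denote sequences of $n$ channel uses, on which matrices act symbol by symbol. We write $\bar k\triangleq3-k$ and $[x]^+\triangleq\max\{0,x\}$. The norm $\|\cdot\|$ is Euclidean and $\preceq$ is the positive semidefinite order. In Section III, all constants implied by $O(\cdot)$ are universal.}
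\begin{align*}
Y_1&=H_{11}X_1+H_{21}X_2+Z_1,\\
Y_2&=H_{12}X_1+H_{22}X_2+Z_2,\\
Y_e&=H_{1e}X_1+H_{2e}X_2+Z_e.
\end{align*}
Here $X_k\in\RR^{M_k}$, $Y_k\in\RR^{N_k}$ and $Y_e\in\RR^{N_e}$. The noises are standard Gaussian vectors, independent across nodes and time. The real matrices $H=(H_{ij})$ are fixed and known to all nodes. Complex channels and parallel channels are covered by taking block-structured matrices. We put
$$M\triangleq M_1+M_2,\qquad N\triangleq N_1+N_2,\qquad D\triangleq M+N.$$

A code of length $n$ and rates $(R_1,R_2)$ consists of the following.

1) Independent uniform messages $W_k\in\{1,\dots,\lceil2^{nR_k}\rceil\}$, $k=1,2$.

2) Stochastic encoders $W_k\to\Xm_k$, with independent private randomness, satisfying $\frac1n\sum_{t=1}^n\|X_k(t)\|^2\le1$. Other power levels are absorbed into the matrices.

3) Decoders that estimate $W_k$ from $\Ym_k$.

The pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, there is a code with both error probabilities at most $\epsilon$ and
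\begin{equation}\label{eq:sec}
I(W_1,W_2;\Ym_e)\le n\epsilon .
\end{equation}
The closure of the set of achievable pairs is the secrecy capacity region $\CC(H)$. We speak of \emph{strong secrecy} if $n\epsilon$ in (\ref{eq:sec}) can be replaced by $\epsilon$.

\subsection{The Channel in Stacked Form}

Let $X=(X_1,X_2)\in\RR^M$, and let $\pi_k:\RR^M\to\RR^{M_k}$ extract the $k$th block. The direct links, the cross links and the eavesdropper's link are
$$A_k\triangleq H_{kk}\pi_k,\qquad B_k\triangleq H_{\bar kk}\pi_{\bar k},\qquad G\triangleq H_{1e}\pi_1+H_{2e}\pi_2 .$$
Thus $Y_k=A_kX+B_kX+Z_k$ and $Y_e=GX+Z_e$. For $\tau=(\tau_1,\tau_2)$, we write $H^\tau$ for the channel in which $H_{kk}$ is replaced by $\tau_kH_{kk}$, $k=1,2$, and the other four matrices are unchanged.

\section{The Secrecy Capacity Region to Within a Constant Gap}

We first define the region. The scheme superposes four layers, all of which reach the eavesdropper at its noise level in the virtual broadcast channel. Layer $k\in\{1,2\}$ also causes only noise-level interference at receiver $k$, and layer $3$ does so at both receivers. The auxiliary rates $m_0,m_1,m_2$ stand for the entropies of layers $0,1,2$. Hence the interference at receiver $k$ has entropy about $m_0+m_{\bar k}$.

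\begin{definition}
The layer covariances are
\begin{align*}
K_0&\triangleq(I+G^TG)^{-1},\\
K_k&\triangleq(I+G^TG+B_k^TB_k)^{-1},\quad k=1,2,\\
K_3&\triangleq(I+G^TG+B_1^TB_1+B_2^TB_2)^{-1}.
\end{align*}
For $\Sc\subseteq\{0,1,2\}$ and $m=(m_0,m_1,m_2)$, let
$$K_\Sc\triangleq K_3+\sum_{j\in\Sc}K_j,\qquad m(\Sc^c)\triangleq\sum_{j\in\{0,1,2\}\setminus\Sc}m_j .$$
\end{definition}

\begin{definition}
For a nonempty set of users $\Uc\subseteq\{1,2\}$, let $\Ic\triangleq\{0\}\cup\Uc$. If $\Uc=\{k\}$, put $\Phi_0=A_k$ and $\Phi_k=B_k$. If $\Uc=\{1,2\}$, put
$$\Phi_0=\begin{bmatrix}A_1\\A_2\end{bmatrix},\qquad
\Phi_1=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad
\Phi_2=\begin{bmatrix}0\\B_2\end{bmatrix}.$$
Define
\begin{equation}\label{eq:Gamma}
\Gamma_\Uc(m)\triangleq\min_{(\Sc_i)_{i\in\Ic}}
\Big\{\frac12\log\det\Big(I+\sum_{i\in\Ic}\Phi_iK_{\Sc_i}\Phi_i^T\Big)+\sum_{i\in\Ic}m(\Sc_i^c)\Big\},
\end{equation}
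where each $\Sc_i$ ranges over the subsets of $\{0,1,2\}$.
\end{definition}

\begin{definition}
$\Rc^*(H)$ is the set of nonnegative pairs $(R_1,R_2)$ for which there exist $m_0,m_1,m_2\ge0$ with
\begin{equation}\label{eq:region}
\sum_{k\in\Uc}(R_k+m_0+m_{\bar k})\le\Gamma_\Uc(m)+4D,\qquad \Uc=\{1\},\{2\},\{1,2\}.
\end{equation}
\end{definition}

The system (\ref{eq:region}) consists of finitely many linear inequalities in five variables, and the channel enters only through their constant terms. So $\Rc^*(H)$ is a polygon, given by a linear program whose size does not depend on the numbers of antennas. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that the following holds for all numbers of antennas and all channel matrices $H$.

(a) $\CC(H)\subseteq\Rc^*(H)$.

(b) Let $0<\delta\le1$ and $g=cD\log(D/\delta)$. For all $\tau\in[1,2]^2$ outside a set of area at most $\delta$, which depends on $H$, and for all $(R_1,R_2)\in\Rc^*(H^\tau)$, the pair $([R_1-g]^+,[R_2-g]^+)$ is achievable over $H^\tau$ with strong secrecy.
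\end{theorem}

Part (a) is proved in Section III-A and part (b) in Sections III-B to III-D.

\subsection{The Outer Bound}

Fix a code with error probabilities at most $\epsilon$ that satisfies (\ref{eq:sec}). Let $\Om_k=B_k\Xm+\Zm_k'$ for $k=1,2$, with new independent standard noises, and define
$$nm_0=I(\Om_1;\Om_2|\Ym_e),\qquad nm_k=I(\Xm;\Om_{\bar k}|\Om_k,\Ym_e),\quad k=1,2.$$
Since $\Om_1,\Om_2,\Ym_e$ are independent given $\Xm$, the chain rule gives
\begin{equation}\label{eq:masses}
I(\Xm;\Om_k|\Ym_e)=n(m_0+m_{\bar k}),\qquad I(\Xm;\Om_1,\Om_2|\Ym_e)=n(m_0+m_1+m_2).
\end{equation}
Below, the \emph{second moment} of a sequence is its second-moment matrix averaged over time. That of $\Xm$ has trace at most $2$, so it is at most $2I$.

\emph{Step 1: Side information.} We claim that for each $\Sc\subseteq\{0,1,2\}$ there is a random variable $\Tm_\Sc$ with
\begin{equation}\label{eq:genie}
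I(\Xm;\Tm_\Sc|\Ym_e)\le n\,m(\Sc^c)+\frac{nM}2\log5,
\end{equation}
such that $\Xm$ can be estimated from $(\Ym_e,\Tm_\Sc)$ with an error of second moment at most $3K_\Sc$.

Consider an observation $F\Xm+\Zm$ with standard noise, and put $K=(I+F^TF)^{-1}$. The estimate $KF^T(F\Xm+\Zm)$ has error $K\Xm-KF^T\Zm$, whose second moment is at most $2K^2+KF^TFK\preceq2K$. Apply this to the four observations
$$\Ym_e,\qquad(\Ym_e,\Om_1),\qquad(\Ym_e,\Om_2),\qquad(\Ym_e,\Om_1,\Om_2).$$
We obtain estimates $\hat\Xm^{[j]}$, $j=0,\dots,3$, whose errors have second moments at most $2K_j$. If $0\in\Sc$, take $\Tm_\Sc$ constant. Take $\Tm_{\{k\}}=\Om_k$ for $k=1,2$, and $\Tm_\emptyset=(\Om_1,\Om_2)$. By (\ref{eq:masses}), the claim holds in these cases.

For $\Sc=\{1,2\}$, take $\Tm_\Sc=\hat\Xm^{[1]}+\Zm''$, where $\Zm''$ is i.i.d. $\Nc(0,K_1+K_2)$ and independent of everything else. As an estimate of $\Xm$, it has an error of second moment at most $3(K_1+K_2)$. Moreover,
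\begin{align*}
I(\Xm;\Tm_\Sc|\Ym_e)&\le I(\Om_1;\Tm_\Sc|\Ym_e)\\
&\le nm_0+I(\Om_1;\Tm_\Sc|\Om_2,\Ym_e)\\
&\le nm_0+h(\Tm_\Sc-\hat\Xm^{[2]})-h(\Zm'').
\end{align*}
The second moment of $\hat\Xm^{[1]}-\hat\Xm^{[2]}$ is at most $4K_1+4K_2$. So that of $\Tm_\Sc-\hat\Xm^{[2]}$ is at most $5(K_1+K_2)$, and the Gaussian maximum entropy bound gives (\ref{eq:genie}).

\emph{Step 2: The virtual broadcast channel.} Fix $\Uc$ and $(\Sc_i)_{i\in\Ic}$. Take independent copies, indexed by $i\in\Ic$, of all the variables above. With new standard noises, define
$$\tilde\Ym_k=A_k\Xm^{(0)}+B_k\Xm^{(k)}+\tilde\Zm_k,\qquad k\in\Uc.$$
Stacking these gives $\tilde\Ym=\sum_i\Phi_i\Xm^{(i)}+\tilde\Zm$. The maps $A_k$ and $B_k$ act on different transmitters, and the two transmitters are independent. Hence $(W_k^{(0)},\tilde\Ym_k)$ has the same law as $(W_k,\Ym_k)$.

Let $\Ym_e^*=(\Ym_e^{(i)})_{i\in\Ic}$ and $\epsilon'=\epsilon(1+R_1+R_2)+4/n$. By Fano's inequality, (\ref{eq:sec}) and (\ref{eq:masses}),
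\begin{align}
n\sum_{k\in\Uc}R_k-n\epsilon'&\le I(\Xm^{(0)};\tilde\Ym|\Ym_e^*)\nonumber\\
&=h(\tilde\Ym|\Ym_e^*)-\sum_{k\in\Uc}h(\Om_k|\Ym_e)\nonumber\\
&=h(\tilde\Ym|\Ym_e^*)-h(\tilde\Zm)-n\sum_{k\in\Uc}(m_0+m_{\bar k}).\label{eq:fano}
\end{align}
Let $\Tm^*=(\Tm^{(i)}_{\Sc_i})_{i\in\Ic}$. By data processing and the independence of the copies,
$$h(\tilde\Ym|\Ym_e^*)\le h(\tilde\Ym|\Ym_e^*,\Tm^*)+\sum_{i\in\Ic}I(\Xm;\Tm_{\Sc_i}|\Ym_e).$$
In the first term, subtract from $\tilde\Ym$ the contributions of the estimates of Step 1. The errors of different copies are independent, so their covariances add. Therefore
$$h(\tilde\Ym|\Ym_e^*,\Tm^*)-h(\tilde\Zm)\le\frac n2\log\det\Big(I+3\sum_{i\in\Ic}\Phi_iK_{\Sc_i}\Phi_i^T\Big).$$
Combining this with (\ref{eq:genie}) and (\ref{eq:fano}), and minimizing over the sets $\Sc_i$, we get
$$\sum_{k\in\Uc}(R_k+m_0+m_{\bar k})\le\Gamma_\Uc(m)+\frac{3M}2\log5+\frac N2\log3+\epsilon'.$$
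The two constants add up to less than $3.5D$. So (\ref{eq:region}) holds when $\epsilon$ is small and $n$ is large. As $\Rc^*(H)$ is closed, Theorem~\ref{thm:main}(a) follows.

\subsection{Cooperative Binning and Channel Prefixing}

The next lemma is the scheme of \cite{KE08,KE11} with only the ``self'' signals present. We include the standard resolvability proof (see \cite{YA,HK}), since it gives strong secrecy and allows continuous auxiliaries.

\begin{lemma}\label{lem:bin}
Let $(V_1,X_1)$ and $(V_2,X_2)$ be independent, where $X_k$ takes finitely many values and $\|X_k\|\le1$. A nonnegative pair $(R_1,R_2)$ is achievable with strong secrecy if
\begin{align}
R_k&<I(V_k;Y_k)-I(V_k;Y_e),\quad k=1,2,\label{eq:bin1}\\
R_1+R_2&<I(V_1;Y_1)+I(V_2;Y_2)-I(V_1,V_2;Y_e).\label{eq:bin2}
\end{align}
If $R_{\bar k}=0$, then (\ref{eq:bin1}) for user $k$ alone suffices.
\end{lemma}

\begin{IEEEproof}
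Put $R_k^x=I(V_k;Y_k)-R_k-\epsilon$, with $\epsilon>0$ so small that $R_k^x>I(V_k;Y_e)$ and $R_1^x+R_2^x>I(V_1,V_2;Y_e)$. For each message of user $k$, draw a bin of $\lceil2^{nR_k^x}\rceil$ codewords i.i.d. from the law of $V_k$. The encoder picks a codeword uniformly from the bin and passes it through the memoryless prefix $p(x_k|v_k)$. The power constraint holds surely. Averaged over the other codebook, receiver $k$ sees the memoryless channel $V_k\to Y_k$, so its expected error probability tends to zero.

Let $\imath_1,\imath_2,\imath_{12}$ be the $n$-letter information densities between $\Ym_e$ and, respectively, the first, the second, and both transmitted codewords. The leakage is at most the average over message pairs $w$ of the relative entropy between $P_{\Ym_e|w}$ and $P_{Y_e}^n$. Apply Jensen's inequality to the codewords that were not sent. The expected leakage is then at most
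$$\EE\log\big(1+2^{\imath_1-nR_1^x}+2^{\imath_2-nR_2^x}+2^{\imath_{12}-n(R_1^x+R_2^x)}\big).$$
For $0<\alpha\le1$ we have $\ln(1+\sum_lx_l)\le\alpha^{-1}\sum_lx_l^\alpha$. Each single-letter information density $\imath$ is bounded above, because $X$ takes finitely many values. Hence $\alpha^{-1}\log\EE2^{\alpha\imath}\to\EE\imath$ as $\alpha\downarrow0$. For a small fixed $\alpha$, the expected leakage therefore decays exponentially in $n$. Markov's inequality gives codebooks that are both reliable and secure.

If $R_{\bar k}=0$, let user $\bar k$ send i.i.d. symbols $X_{\bar k}$. Only the term with $\imath_k$ then remains.
\end{IEEEproof}

We now choose the prefix. Let $v:\RR^L\to\RR^M$ be linear, and let $q$ be uniform on a box in $\mathbb Z^L$, that is, on a product of sets of consecutive integers. Assume that
\begin{equation}\label{eq:small}
\|v(q)\|\le1\quad\text{and}\quad\|Gv(q)\|\le1\quad\text{on the box.}
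\end{equation}
With independent copies $q^{(1)},q^{(2)}$ of $q$ and independent standard noises $Z_k'$, define the virtual outputs
$$\tilde Y_k=A_kv(q)+S_k,\qquad S_k=B_kv(q^{(k)})+Z_k' .$$
Write $\tilde Y_\Uc=(\tilde Y_k)_{k\in\Uc}$. The same $q$ drives both outputs, which the two separate transmitters cannot arrange. The next lemma shows that they lose little, however large the box is.

\begin{lemma}\label{lem:emul}
Under (\ref{eq:small}), a nonnegative pair $(R_1,R_2)$ is achievable with strong secrecy if
$$\sum_{k\in\Uc}R_k<I(q;\tilde Y_\Uc)-4L-N$$
for every nonempty $\Uc\subseteq\{k:R_k>0\}$.
\end{lemma}

\begin{IEEEproof}
Let $p_1,p_2$ be two further independent copies of $q$, and set
$$X_k=\pi_kv(p_k),\qquad V_k=A_kv(p_k)+S_k .$$
Thus $V_k$ is a simulation of $Y_k$ with artificial interference and noise. The pairs $(V_1,X_1)$ and $(V_2,X_2)$ are independent, and $V_k$ has the law of $\tilde Y_k$. We will use repeatedly that the sum or difference of two independent copies of $q$ has entropy at most $H(q)+L$, because each coordinate takes fewer than twice as many values.

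\emph{The receivers.} We have $Y_k=A_kv(p_k)+\bar S_k$, where $\bar S_k=B_kv(p_{\bar k})+Z_k$ is an independent copy of $S_k$. By data processing,
$$h(S_k-\bar S_k)-h(S_k)=I(\bar S_k;S_k-\bar S_k)\le I(p_{\bar k};q^{(k)}-p_{\bar k})+I(Z_k;Z_k'-Z_k)\le L+\frac{N_k}2 .$$
Since $h(V_k|Y_k)\le h(V_k-Y_k)=h(S_k-\bar S_k)$, it follows that
\begin{equation}\label{eq:rec}
I(V_k;Y_k)\ge h(V_k)-h(S_k)-L-\frac{N_k}2 .
\end{equation}

\emph{The eavesdropper.} Let $s=p_1-p_2$. By linearity,
$$Y_e=Gv(p_1)-H_{2e}\pi_2v(s)+Z_e .$$
An input of norm at most one carries at most $\frac12\log e<1$ bits through standard Gaussian noise, in any dimension. So $I(p_1,p_2;Y_e|s)\le1$, and
\begin{align}
I(V_k;Y_e)&\le I(p_k;s)+1\le L+1,\label{eq:leak1}\\
I(V_1,V_2;Y_e)&\le h(V_1)+h(V_2)-h(V_1,V_2|s)+1.\label{eq:leak2}
\end{align}
To bound the conditional entropy, put $V_k^+=V_k+A_kv(q)=A_kv(p_k+q)+S_k$. On the one hand,
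$$h(V_1^+,V_2^+|s)\ge h(V_1^+,V_2^+|p_1,p_2)=h(\tilde Y_1,\tilde Y_2).$$
On the other hand, $(V_1^+,V_2^+,s)$ is a function of $(p_1+q,p_2+q,S_1,S_2)$. Hence
$$h(V_1^+,V_2^+|s)-h(V_1,V_2|s)=I(q;V_1^+,V_2^+|s)\le I(q;p_1+q,p_2+q)\le2L .$$
Together, these give
\begin{equation}\label{eq:cond}
h(V_1,V_2|s)\ge h(\tilde Y_1,\tilde Y_2)-2L .
\end{equation}

Finally, $I(q;\tilde Y_\Uc)=h(\tilde Y_\Uc)-\sum_{k\in\Uc}h(S_k)$. By (\ref{eq:rec})--(\ref{eq:cond}), the right-hand sides of (\ref{eq:bin1}) and (\ref{eq:bin2}) are at least $I(q;\tilde Y_\Uc)-4L-N/2-1$ for the corresponding sets $\Uc$. Since $N\ge2$, Lemma~\ref{lem:bin} completes the proof.
\end{IEEEproof}

\subsection{The Outage Set}

In the virtual channel, the signal and the interference come from the same constellation. Integer relations between them can therefore reduce the entropy of the outputs. We now single out the channels for which this effect is small.

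Fix $\Uc$, and write $\Phi(w)=\sum_{i\in\Ic}w_i\Phi_i$ for $w\in\RR^\Ic$. Every subspace $F\subseteq\RR^\Ic$ has a reduced echelon basis. In this basis, the first nonzero coordinate of each vector equals one, and its position is called a \emph{pivot}. The pivots are distinct, and each vector vanishes at the other pivots. Let $C_F$ be the matrix with this basis as its columns, and let $F^\circ$ be the coordinate subspace indexed by the pivots. We say that $F$ has \emph{height at most $t$} if it is spanned by integer vectors with entries in $[-t,t]$. As $|\Ic|\le3$, there are at most $(2t+1)^9$ such subspaces.

For a quadruple $\Fm=(F_0,\dots,F_3)$ of subspaces, put $\Fm^\circ=(F_0^\circ,\dots,F_3^\circ)$ and
$$\Psi(\Fm)\triangleq\det\Big(I+\sum_{j=0}^3\sum_{w\in C_{F_j}}\Phi(w)K_j\Phi(w)^T\Big)^{1/2},$$
where the inner sum runs over columns. A superscript $\tau$ on $\Phi$ or $\Psi$ refers to the channel $H^\tau$. Note that the matrices $K_j$ do not depend on $\tau$.

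\begin{definition}
A channel is \emph{$\delta$-regular} if, for every $\Uc$, every $t\ge1$ and every quadruple $\Fm$ of subspaces of height at most $t$,
\begin{equation}\label{eq:regular}
\Psi(\Fm)\ge\Big(\frac\delta{16N}\Big)^N(3t)^{-38N}\,\Psi(\Fm^\circ).
\end{equation}
\end{definition}

The following estimate is stated generally enough to be used again in Section IV.

\begin{lemma}\label{lem:minors}
Fix $H$, $\Uc$, $\Fm$, real $M\times M$ matrices $\Lambda_0,\dots,\Lambda_3$, a number $\kappa\in\{0,1\}$ and an integer $\rho\ge0$. Place side by side the block $\kappa I$ and the blocks $\Phi^\tau(w)\Lambda_j$, for $0\le j\le3$ and $w\in C_{F_j}$. Let ${\bf p}(\Fm,\tau)$ be the vector of all $\rho\times\rho$ minors of this matrix. Then, for $0<\eta\le1$,
$$\|{\bf p}(\Fm,\tau)\|\ge(\eta/4)^N\,\|{\bf p}(\Fm^\circ,(1,1))\|$$
for all $\tau\in[1,2]^2$ outside a set of area at most $2N\eta$.
\end{lemma}

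\begin{IEEEproof}
Each minor is a polynomial of degree at most $N_k$ in $\tau_k$, so we may also consider complex $\tau$. For a basis vector $w$ with pivot $i_0$ and a complex number $z$, define $w^z$ by $w_i^z=z^{i-i_0}w_i$ for $i\ge i_0$ and $w_i^z=0$ for $i<i_0$. This is a polynomial in $z$, and $w^0$ is the unit vector at the pivot. Replace every $w$ by $w^z$ in the matrix for $\tau=(1,1)$, and let ${\bf g}(z)$ be the resulting vector of minors. Then ${\bf g}(0)={\bf p}(\Fm^\circ,(1,1))$.

For $|z|=1$, the row block of $\Phi(w^z)$ that belongs to receiver $k$ is
$$z^{k-i_0}\big(w_0z^{-k}A_k+w_kB_k\big).$$
So the modified matrix is obtained from the matrix for $\Fm$ and $\tau=(z^{-1},z^{-2})$ by multiplying rows and columns by numbers of modulus one. Hence $\|{\bf g}(z)\|=\|{\bf p}(\Fm,(z^{-1},z^{-2}))\|$. Since ${\bf g}(0)$ is the average of ${\bf g}$ over the unit circle, there is a point $\zeta$ with $|\zeta_1|=|\zeta_2|=1$ and $\|{\bf p}(\Fm,\zeta)\|\ge\|{\bf g}(0)\|$.

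Taking the inner product of ${\bf p}(\Fm,\tau)$ with a suitable fixed unit vector gives a scalar polynomial $f$ with
$$|f(\tau)|\le\|{\bf p}(\Fm,\tau)\|,\qquad|f(\zeta)|\ge\|{\bf g}(0)\|.$$
We may assume ${\bf g}(0)\ne0$. Suppose that $\tau_1\in[1,2]$ is at distance at least $\eta$ from every root $\xi$ of $f(\cdot,\zeta_2)$. This excludes a set of length at most $2N_1\eta$. Then $|\zeta_1-\xi|\le|\tau_1-\xi|+3\le(4/\eta)|\tau_1-\xi|$ for each root, so
$$|f(\tau_1,\zeta_2)|\ge(\eta/4)^{N_1}|f(\zeta)|.$$
For each such $\tau_1$, repeat the argument with $f(\tau_1,\cdot)$. Fubini's theorem completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:outage}
For every $H$ and $0<\delta\le1$, the channel $H^\tau$ is $\delta$-regular for all $\tau\in[1,2]^2$ outside a set of area at most $\delta$.
\end{lemma}

\begin{IEEEproof}
Use Lemma~\ref{lem:minors} with $\kappa=1$, $\Lambda_j=K_j^{1/2}$ and minors of maximal size. By the Cauchy--Binet formula, $\|{\bf p}(\Fm,\tau)\|=\Psi^\tau(\Fm)$.

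Next, $\Psi^\tau(\Fm^\circ)\le2^N\Psi^{(1,1)}(\Fm^\circ)$. To see this, divide the rows and the columns that belong to receiver $k$ by $\tau_k$ in the matrix defining $\Psi^\tau(\Fm^\circ)$. This removes $\tau$ from the terms containing $\Phi_0$. The other terms are block diagonal and can only decrease.

For each $\Fm$ of finite height, let $t$ be the least positive integer bounding its heights, and take $\eta=\delta/(2N(3t)^{38})$. Then (\ref{eq:regular}) holds for this and all larger $t$, outside a set of area at most $\delta(3t)^{-38}$. There are three sets $\Uc$, and at most $(3t)^{36}$ quadruples for each $t$. The total excluded area is at most $3\delta\sum_{t\ge1}(3t)^{-2}<\delta$.
\end{IEEEproof}

\subsection{The Constellation}

We need one counting lemma. It says that a wide integer matrix rarely has a column space of large height, and is rarely close to losing rank.

\begin{lemma}\label{lem:count}
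Let $d\le3$, $r$ and $Q$ be positive integers. To each integer $d\times r$ matrix $J$ with entries in $[-Q,Q]$ one can assign a number $t(J)\ge1$ with the following properties.

(a) The column space $F$ of $J$ has height at most $t(J)$, and $JJ^T/Q^2\succeq(3t(J))^{-6}C_FC_F^T$.

(b) If $0\le s\le r-13$, then for each $\ell$ and a universal constant $c_1$,
$$\sum_{J:\ {\rm rank}\,J=\ell}t(J)^s\le c_1^r\,Q^{\ell r}.$$
\end{lemma}

\begin{IEEEproof}
Put $t(0)=1$, which settles rank zero. Let $J$ have rank $\ell\ge1$. Let $\Omega\subset F$ be the convex hull of the columns of $J/Q$ and their negatives. The $i$th successive minimum $\lambda_i$ is the least $\lambda$ for which $\lambda\Omega$ contains $i$ linearly independent points of the lattice $F\cap\mathbb Z^d$. Since $\Omega\subseteq[-1,1]^d$, all $\lambda_i$ are at least one. Set $t=t(J)=\lambda_\ell$.

(a) Let $V$ have as its columns $\ell$ independent integer vectors in $t\Omega$. Their entries lie in $[-t,t]$. Each has the form $J\xi/Q$ with $\|\xi\|\le t$, so $VV^T\preceq3t^2JJ^T/Q^2$. Also $V=C_FV'$, where $V'$ consists of the pivot rows of $V$. The matrix $V'$ is integer and nonsingular, and has norm at most $3t$. Its least singular value is therefore at least $(3t)^{-2}$. So $VV^T\succeq(3t)^{-4}C_FC_F^T$, and (a) follows.

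(b) We count the matrices of rank $\ell$ with $T\le t(J)<2T$, for $T=1,2,4,\dots$. There are at most $(5T)^9$ choices of $F$. Select $\ell$ columns $w_1,\dots,w_\ell$ of $J$ that span the largest volume. There are at most $r^3$ choices for their positions. Each is determined by its pivot coordinates, so there are at most $(3Q)^{\ell^2}$ choices for their values. By Cramer's rule, every other column lies in
$$\Omega'=\Big\{\sum_ia_iw_i:|a_i|\le1\Big\}\subseteq\ell Q\,\Omega .$$
Let $\nu$ be the index in $F\cap\mathbb Z^d$ of the lattice generated by the $w_i$. Minkowski's second theorem \cite{Cassels} states that, for a symmetric convex body of dimension $\ell$, the product of the volume and the successive minima is at most $2^\ell$ times the covolume of the lattice. The volume of $\Omega'$ is $2^\ell\nu$ times the covolume, and its $i$th minimum is at least $\lambda_i/(\ell Q)$. Hence $\nu\le27Q^\ell/T$.

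Each coset of the sublattice meets $\Omega'$ in at most $3^\ell$ points. So $\Omega'$ contains at most $729Q^\ell/T$ integer points. The number of matrices is thus at most
$$(5T)^9r^3(3Q)^{\ell^2}(729Q^\ell/T)^{r-\ell}\le2^{O(r)}Q^{\ell r}T^{12-r}.$$
Multiplying by $(2T)^s$ and summing over $T$ proves (b).
\end{IEEEproof}

\begin{proposition}\label{prop:regular}
There is a universal constant $c$ such that the following holds. Let $H$ be $\delta$-regular, where $0<\delta\le1$, and let $g=cD\log(D/\delta)$. For every $(R_1,R_2)\in\Rc^*(H)$, the pair $([R_1-g]^+,[R_2-g]^+)$ is achievable with strong secrecy.
\end{proposition}

\begin{IEEEproof}
Let $m$ satisfy (\ref{eq:region}), and put
$$m_3=\max_\Uc\Gamma_\Uc(m),\qquad r=41N+13,\qquad Q_j=\lceil2^{m_j/r}\rceil,\qquad\sigma=\frac1{20r\sqrt M}.$$
Then $m_j\le r\log Q_j\le m_j+r$ for $0\le j\le3$. Let $q=(q_{jl})$, with $0\le j\le3$ and $1\le l\le r$, have independent entries, $q_{jl}$ being uniform on $\{0,\dots,Q_j-1\}$. So $L=4r$. Draw independent generators $\theta_{jl}\sim\Nc(0,K_j)$, and define
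$$v(q)=\sigma\sum_{j=0}^3\sum_{l=1}^r\frac{q_{jl}}{Q_j}\,\theta_{jl}.$$
We will fix one realization of the generators. All entropies below are computed for fixed generators.

\emph{Step 1: Power and interference.} The sum $\sum_{j,l}\|K_j^{-1/2}\theta_{jl}\|$ has mean at most $4r\sqrt M$. With probability at least $4/5$, it is at most $1/\sigma$. On this event (\ref{eq:small}) holds, because $K_j^{-1}\succeq I+G^TG$ for all $j$. Also $K_j^{-1}\succeq B_k^TB_k$ for $j\in\{k,3\}$, so these two layers contribute a vector of norm at most one to $B_kv(q)$. Bounding the other two layers by their entropies gives
\begin{equation}\label{eq:interf}
h(S_k)-h(Z_k')\le m_0+m_{\bar k}+2r+1 .
\end{equation}

\emph{Step 2: A collision bound.} Fix $\Uc$, and let $d=|\Ic|$ and $N_\Uc=\sum_{k\in\Uc}N_k$. Let $\Delta$ be the difference of two independent copies of the noiseless part of $\tilde Y_\Uc$. Let $\chi_\Uc$ be the expectation of $e^{-\|\Delta\|^2/4}$ for fixed generators. The density $f$ of $\tilde Y_\Uc$ satisfies $\int f^2=(4\pi)^{-N_\Uc/2}\chi_\Uc$. Since $h(\tilde Y_\Uc)\ge-\log\int f^2$ by Jensen's inequality,
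\begin{equation}\label{eq:renyi}
h(\tilde Y_\Uc)-\sum_{k\in\Uc}h(Z_k')\ge-\log\chi_\Uc-N .
\end{equation}

We can write $\Delta=\sigma\sum_{j,l}\Phi(w_{jl})\theta_{jl}/Q_j$. Here $w_{jl}\in\mathbb Z^\Ic$ lists the differences of the $(j,l)$ entries of $q$ and of $q^{(k)}$, $k\in\Uc$. Let $J_j$ be the $d\times r$ matrix with columns $w_{jl}$. The four matrices are independent, the entries of $J_j$ lie in $[-Q_j,Q_j]$, and each value of $J_j$ has probability at most $Q_j^{-dr}$.

Now fix these matrices and average over the generators. Then $\Delta$ is Gaussian with covariance
$$\Sigma=\sigma^2\sum_{j,l}Q_j^{-2}\,\Phi(w_{jl})K_j\Phi(w_{jl})^T,$$
and the average of $e^{-\|\Delta\|^2/4}$ is $\det(I+\Sigma/2)^{-1/2}$. Let $F_j$ and $\ell_j$ be the column space and the rank of $J_j$, and let $t=\max_jt(J_j)$. The $j$th part of $\Sigma$ is a linear, order-preserving function of $J_jJ_j^T$. So Lemma~\ref{lem:count}(a) and (\ref{eq:regular}) give
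\begin{equation}\label{eq:detlow}
\det(I+\Sigma/2)^{1/2}\ge\Big(\frac\sigma2\Big)^N(3t)^{-3N}\Psi(\Fm)\ge\Big(\frac{\sigma\delta}{32N}\Big)^N(3t)^{-41N}\Psi(\Fm^\circ).
\end{equation}

\emph{Step 3: Comparison with the outer bound.} We claim that
\begin{equation}\label{eq:cut}
\log\Psi(\Fm^\circ)+\sum_{j=0}^3(d-\ell_j)m_j\ge\Gamma_\Uc(m).
\end{equation}
If $\ell_3<d$, the left side is at least $m_3$, which suffices. If $\ell_3=d$, let $\Sc_i$ be the set of $j\in\{0,1,2\}$ for which $i$ is a pivot of $F_j$. The left side is then exactly the expression minimized in (\ref{eq:Gamma}).

Use (\ref{eq:detlow}) and (\ref{eq:cut}), together with $2^{m_j}\le Q_j^r$ and $t\le\prod_jt(J_j)$. Summing over the four matrices, we obtain
$$\EE\chi_\Uc\le2^{-\Gamma_\Uc(m)}\Big(\frac{3^{41}\cdot32N}{\sigma\delta}\Big)^N
\prod_{j=0}^3\ \sum_{\ell=0}^dQ_j^{-\ell r}\sum_{{\rm rank}\,J_j=\ell}t(J_j)^{41N}.$$
By Lemma~\ref{lem:count}(b), the product is at most $(4c_1^r)^4=2^{O(N)}$. Hence
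$$-\log\EE\chi_\Uc\ge\Gamma_\Uc(m)-O(N\log(D/\delta)).$$

\emph{Step 4: Conclusion.} Each of the three events $\chi_\Uc>5\EE\chi_\Uc$ has probability at most $1/5$. So some realization of the generators avoids all three and lies in the event of Step 1. For it, (\ref{eq:interf}), (\ref{eq:renyi}) and (\ref{eq:region}) give, for every $\Uc$,
\begin{align*}
I(q;\tilde Y_\Uc)&\ge\Gamma_\Uc(m)-\sum_{k\in\Uc}(m_0+m_{\bar k})-O(N\log(D/\delta))\\
&\ge\sum_{k\in\Uc}R_k-O(D\log(D/\delta)).
\end{align*}
Since $L=O(N)$, Lemma~\ref{lem:emul} proves the proposition.
\end{IEEEproof}

Theorem~\ref{thm:main}(b) follows from Lemma~\ref{lem:outage} and Proposition~\ref{prop:regular}.

\section{The High Power Regime}

In this section we fix $H$ and give both transmitters power $P\ge1$. This amounts to the channel $\sqrt PH$. Constants may now depend on $H$. Define the subspaces
$$\Nc_0=\ker G,\qquad\Nc_k=\Nc_0\cap\ker B_k\ \ (k=1,2),\qquad\Nc_3=\Nc_1\cap\Nc_2,\qquad\Nc_\Sc=\Nc_3+\sum_{j\in\Sc}\Nc_j .$$

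\begin{definition}
$\Dc(H)$ is the set of nonnegative pairs $(d_1,d_2)$ for which there exist $m_0,m_1,m_2\ge0$ such that, for all $\Uc$ and all $(\Sc_i)_{i\in\Ic}$,
\begin{equation}\label{eq:dof}
\sum_{k\in\Uc}(d_k+m_0+m_{\bar k})\le\dim\Big(\sum_{i\in\Ic}\Phi_i\Nc_{\Sc_i}\Big)+\sum_{i\in\Ic}m(\Sc_i^c).
\end{equation}
\end{definition}

Rescaling the output of each receiver shows that $\Dc(H^\tau)=\Dc(H)$ for $\tau\in[1,2]^2$.

\begin{corollary}\label{cor:dof}
For every $H$ and almost every $\tau\in[1,2]^2$, the Hausdorff distance between $\CC(\sqrt PH^\tau)$ and $(\frac12\log P)\,\Dc(H)$ is bounded over $P\ge1$, by a constant depending on $H$ and $\tau$. In particular, for every antenna configuration and almost every $H$, the secure DoF region is $\Dc(H)$.
\end{corollary}

\begin{IEEEproof}
Let $\Pi_j$ be the orthogonal projection onto $\Nc_j$. For the channel $\sqrt PH^\tau$ we have $\Pi_j\preceq K_j\preceq\Pi_j+O(1/P)I$. So each log-determinant term in (\ref{eq:Gamma}) equals $\frac12\log P$ times the corresponding dimension in (\ref{eq:dof}), up to $O(1)$.

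By Hoffman's theorem \cite{Hoffman}, the Hausdorff distance between two nonempty polyhedra with the same constraint matrix is at most a constant times the distance between their right-hand sides. Both of our systems are satisfied by the zero vector. Hence $\Rc^*(\sqrt PH^\tau)$ is within $O(1)$ of $(\frac12\log P)\Dc(H)$.

It remains to find an outage set that does not depend on $P$. Given $\Uc$ and $\Fm$, apply Lemma~\ref{lem:minors} to $H$ with $\kappa=0$ and $\Lambda_j=\Pi_j$. Take $\rho$ to be the rank of the matrix for $\Fm^\circ$ and $\tau=(1,1)$. For the channel $\sqrt PH^\tau$, the bounds on $K_j$ and the Cauchy--Binet formula give
$$\Psi(\Fm)\ge P^{\rho/2}\|{\bf p}(\Fm,\tau)\|,\qquad\Psi(\Fm^\circ)=O(P^{\rho/2}).$$
The number $\|{\bf p}(\Fm^\circ,(1,1))\|$ is positive and takes only finitely many values. The union bound in Lemma~\ref{lem:outage} therefore yields a constant $c_H\ge1$ with the following property. Outside a set of $\tau$ of area at most $\delta$, the channel $\sqrt PH^\tau$ is $(\delta/c_H)$-regular for all $P\ge1$ simultaneously. As $\delta$ is arbitrary, Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:regular} give the first claim.

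The set of $H$ for which $\sqrt PH$ is $\delta$-regular for some $\delta>0$ and all $P\ge1$ is a countable union of closed sets. For every $H$, it contains $H^\tau$ for almost every $\tau$. By Fubini's theorem it has full measure, which gives the second claim.
\end{IEEEproof}

\subsection{Users with Equal Numbers of Antennas}

When the two users have the same antenna configuration, the largest sum in $\Dc(H)$ has a closed form.

\begin{corollary}\label{cor:sym}
Let $M_1=M_2=a$ and $N_1=N_2=b$. Put $u=[a-b]^+$ and
$$n_0=[2a-N_e]^+,\qquad n_1=[a+u-N_e]^+,\qquad n_3=[2u-N_e]^+ .$$
For almost every $H$, the secrecy sum capacity is $\frac{d_\Sigma}2\log P+O(1)$ as $P\to\infty$, where
\begin{equation}\label{eq:closed}
d_\Sigma=\min\Big\{2b,\ \ n_0,\ \ b+\frac{n_3}2,\ \ \frac23(b+n_1)\Big\}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
For almost every $H$, the subspaces $\Nc_0,\Nc_1,\Nc_2,\Nc_3$ have dimensions $n_0,n_1,n_1,n_3$. Hence $\dim(\Nc_1+\Nc_2)=2n_1-n_3\le n_0$. By Corollary~\ref{cor:dof}, it suffices to maximize $d_1+d_2$ over $\Dc(H)$.

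\emph{Upper bound.} Taking $\Uc=\{k\}$ and $\Sc_0=\Sc_k=\{0,1,2\}$ gives $d_k+m_0+m_{\bar k}\le b$, and hence $d_1+d_2\le2b$. Taking $\Uc=\{1,2\}$, $\Sc_1=\{1\}$ and $\Sc_2=\{2\}$ gives
$$d_1+d_2\le\dim\Nc_{\Sc_0}+m(\Sc_0^c).$$
With $\Sc_0=\{0,1,2\}$ this is $d_1+d_2\le n_0$. With $\Sc_0=\emptyset$ and the first bound, it gives $2(d_1+d_2)\le2b+n_3$. With $\Sc_0=\{k\}$ and the first bound, it gives $2d_k+d_{\bar k}\le b+n_1$. Adding the last inequality for $k=1,2$ completes the upper bound.

\emph{Lower bound.} Write $\Vc=\Nc_{\Sc_0}$ and $\beta_k=\dim B_k\Nc_{\Sc_k}$. These do not depend on the direct links. Modulo $B_k\Nc_{\Sc_k}$, receiver $k$ applies to $\Vc$ a total of $b-\beta_k$ generic functionals that factor through $\pi_k$. By Rado's theorem \cite{Rado}, generic vectors chosen one each from subspaces $E_1,\dots,E_p$ have rank $\min_T\{p-|T|+\dim\sum_{l\in T}E_l\}$, where $T$ ranges over the subsets of $\{1,\dots,p\}$. So, for almost every $H$, the dimension in (\ref{eq:dof}) is $\min\{b,\ \beta_k+\dim\pi_k\Vc\}$ for $\Uc=\{k\}$, and
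$$\min\{2b,\ \ b+\beta_1+\dim\pi_1\Vc,\ \ b+\beta_2+\dim\pi_2\Vc,\ \ \beta_1+\beta_2+\dim\Vc\}$$
for $\Uc=\{1,2\}$.

Let $d_1=d_2=d=d_\Sigma/2$, and choose
$$m_1=m_2=\min\{[d-n_3/2]^+,\ n_1-n_3\},\qquad m_0=[2d-2n_1+n_3]^+ .$$
Then $\mu\triangleq m_0+m_1=\max\{0,\ d-n_3/2,\ 2d-n_1\}$ and $n_3+m_0+2m_1\ge2d$. By the dimension formulas, (\ref{eq:dof}) follows if, for all $k$ and $\Sc$,
\begin{align*}
&\text{(i)}\ \ d+\mu\le b,&
&\text{(ii)}\ \ \dim B_k\Nc_\Sc+m(\Sc^c)\ge\mu,\\
&\text{(iii)}\ \ \dim\Nc_\Sc+m(\Sc^c)\ge2d,&
&\text{(iv)}\ \ \dim\pi_k\Nc_\Sc+m(\Sc^c)\ge d .
\end{align*}

Condition (i) follows from the first, third and fourth terms of (\ref{eq:closed}).

In (ii), the dimension is $n_0-n_1$ if $0\in\Sc$. It is $n_1-n_3$ if $0\notin\Sc$ and $\bar k\in\Sc$, and zero otherwise. So it suffices that $m_1\le n_1-n_3$ and $\mu\le n_0-n_1$. The latter follows from $2d\le n_0$ and $2n_1-n_3\le n_0$.

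In (iii), the dimension is $n_0\ge2d$ if $0\in\Sc$. Otherwise it is $n_3+|\Sc|(n_1-n_3)$, and the left side is at least $n_3+m_0+2m_1\ge2d$.

In (iv), if $\Sc$ is $\{1\}$ or $\{2\}$, set the case aside for a moment. For every other $\Sc$, symmetry between the users gives $\dim\pi_1\Nc_\Sc=\dim\pi_2\Nc_\Sc\ge\frac12\dim\Nc_\Sc$ for almost every $H$, so (iv) follows from (iii). In particular $\dim\pi_k\Nc_3\ge n_3/2$. In the two remaining cases, the left side is therefore at least $n_3/2+m_0+m_1\ge d$.
\end{IEEEproof}

\subsection{Numerical Results and Discussion}

Table~\ref{tab:dof} lists values of (\ref{eq:closed}). For $a=b=N_e=1$ we recover the value $2/3$ of \cite{XU15}, with the error term improved from $o(\log P)$ to $O(1)$. For $N_e=0$ we recover the DoF $\min\{2a,2b,\max\{a,b\}\}$ of the MIMO interference channel without secrecy \cite{JF}.

When $a\le N_e<2a$, the eavesdropper can invert its channel from either transmitter alone. A single user then has no secure DoF, yet the two interfering users together have $d_\Sigma>0$. This quantifies the benefit of interference observed in \cite{KE08}.

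\begin{table}[htb]
\centering
\caption{Sum secure DoF for almost all channel matrices}
\label{tab:dof}
\begin{tabular}{c|ccccccc}
$(a,b)$&$N_e=0$&$1$&$2$&$3$&$4$&$5$&$6$\\\hline
$(1,1)$&$1$&$2/3$&$0$&$0$&$0$&$0$&$0$\\
$(2,3)$&$3$&$8/3$&$2$&$1$&$0$&$0$&$0$\\
$(3,2)$&$3$&$5/2$&$2$&$2$&$4/3$&$1$&$0$\\
$(3,3)$&$3$&$3$&$8/3$&$2$&$2$&$1$&$0$
\end{tabular}
\end{table}

\subsection{Necessity of the Outage Set}

The last result shows that the outage set cannot be removed from Theorem~\ref{thm:main}. It also shows that the gap has the right order, apart from the term $D\log D$.

\begin{proposition}
Let $0<\delta\le1/4$. Let every node have $a$ antennas, so that $D=4a$, and let all six matrices equal $\delta^{-1/2}I$. Put $R=\frac D{24}\log\frac1\delta$. Then $(R,R)\in\Rc^*(H^\tau)$ for every $\tau\in[1,2]^2$. However, on a set of $\tau$ of area $4\delta$, no user can achieve a secrecy rate above $D/3$.
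\end{proposition}

\begin{IEEEproof}
Take $m_0=2R$ and $m_1=m_2=0$, and note that $3R=\frac a2\log\frac1\delta$. The matrix $K_0$ dominates the projection onto $\{(x,-x):x\in\RR^a\}$. For $\Uc=\{1,2\}$, the maps $\Phi_0,\Phi_1,\Phi_2$ send $(x,-x)/\sqrt2$ to $(2\delta)^{-1/2}$ times
$$(\tau_1x,-\tau_2x),\qquad(-x,0),\qquad(0,x),$$
respectively. For $\Uc=\{k\}$, only the $k$th block is kept. Suppose that exactly $l$ of the sets $\Sc_i$ contain $0$. Then the expression minimized in (\ref{eq:Gamma}) is at least
$$3R\min\{l,|\Uc|\}-a+2R(1+|\Uc|-l)\ge3R|\Uc|-a .$$
So $(R,R)$ satisfies (\ref{eq:region}).

Now let $\tau\in[1,1+2\sqrt\delta]^2$. Then $Y_k-Y_e=(\tau_k-1)\delta^{-1/2}X_k+Z_k-Z_e$ has average power at most $4+2a\le6a$. By Fano's inequality and (\ref{eq:sec}), an achievable rate $R_k$ is at most, up to a vanishing term,
$$\frac1nI(\Xm;\Ym_k|\Ym_e)\le\frac1n\big[h(\Ym_k-\Ym_e)-h(\Zm_k)\big]\le\frac a2\log6<\frac D3 .$$
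\end{IEEEproof}

In this example, Theorem~\ref{thm:main}(b) shows that both users achieve $R-O(D\log D)$ on at least half of the square $[1,2]^2$. Thus the capacity region itself changes by an unbounded amount, as $\delta\to0$, when the direct links change by a factor of at most two.

\section{Conclusion}

We have determined the secrecy capacity region of the two-user MIMO Gaussian interference channel with an external eavesdropper to within $O(D\log(D/\delta))$ bits, outside a set of direct-link scalings of area at most $\delta$. On these channels, cooperative binning and channel prefixing are approximately optimal without time-sharing, provided that the inputs come from a common structured constellation and each prefix is derived from a simulation of the intended receiver. The universal constant is large and has not been optimized. Inside the outage set the outer bound remains valid but can be loose, and a constant-gap description of the capacity region there remains open.

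\begin{thebibliography}{99}

\bibitem{KE08} O. O. Koyluoglu and H. El Gamal, ``On the secrecy rate region for the interference channel,'' arXiv:0905.0036.

\bibitem{KE11} O. O. Koyluoglu and H. El Gamal, ``Cooperative encoding for secrecy in interference channels,'' \emph{IEEE Trans. Inf. Theory}, 2011, arXiv:0905.3934.

\bibitem{ETW} R. H. Etkin, D. N. C. Tse, and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, 2008.

\bibitem{TT} E. Telatar and D. Tse, ``Bounds on the capacity region of a class of interference channels,'' in \emph{Proc. IEEE ISIT}, 2007.

\bibitem{KV} S. Karmakar and M. K. Varanasi, ``The capacity region of the MIMO interference channel and its reciprocity to within a constant gap,'' arXiv:1102.0267.

\bibitem{HY} X. He and A. Yener, ``Secure degrees of freedom for Gaussian channels with interference: Structured codes outperform Gaussian signaling,'' arXiv:0905.2638.

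\bibitem{XU15} J. Xie and S. Ulukus, ``Secure degrees of freedom of $K$-user Gaussian interference channels: A unified view,'' arXiv:1305.7214.

\bibitem{XU16} J. Xie and S. Ulukus, ``Secure degrees of freedom regions of multiple access and interference channels: The polytope structure,'' arXiv:1404.7478.

\bibitem{FW} R. Fritschek and G. Wunder, ``On the Gaussian multiple access wiretap channel and the Gaussian wiretap channel with a helper: Achievable schemes and upper bounds,'' arXiv:1712.04274.

\bibitem{CG} J. Chen and C. Geng, ``Optimal secure GDoF of symmetric Gaussian wiretap channel with a helper,'' arXiv:1812.10457.

\bibitem{Chen} J. Chen, ``Secure communication over interference channel: To jam or not to jam?'' arXiv:1810.13256.

\bibitem{NY} M. Nafea and A. Yener, ``Secure degrees of freedom for the MIMO wire-tap channel with a multi-antenna cooperative jammer,'' arXiv:1512.07290.

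\bibitem{MU} P. Mukherjee and S. Ulukus, ``Secure degrees of freedom of the multiple access wiretap channel with multiple antennas,'' arXiv:1604.03541.

\bibitem{LPCF} L. Li, A. P. Petropulu, Z. Chen, and J. Fang, ``Improving wireless physical layer security via exploiting co-channel interference,'' arXiv:1602.06847.

\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, 1978.

\bibitem{TY} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, 2008.

\bibitem{MGMK} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, 2014.

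\bibitem{NMA} U. Niesen and M. A. Maddah-Ali, ``Interference alignment: From degrees of freedom to constant-gap capacity approximations,'' \emph{IEEE Trans. Inf. Theory}, 2013.

\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, 2010.

\bibitem{YA} M. H. Yassaee and M. R. Aref, ``Multiple access wiretap channels with strong secrecy,'' in \emph{Proc. IEEE ITW}, 2010.

\bibitem{HK} J. Hou and G. Kramer, ``Informational divergence approximations to product distributions,'' in \emph{Proc. Canadian Workshop Inf. Theory}, 2013.

\bibitem{Cassels} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}. Springer, 1959, ch. VIII.

\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, 1952.

\bibitem{Rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, 1942.

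\bibitem{JF} S. A. Jafar and M. J. Fakhereddin, ``Degrees of freedom for the MIMO interference channel,'' \emph{IEEE Trans. Inf. Theory}, 2007.

\end{thebibliography}
\end{document}
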